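\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{dsfont}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Probe}{\mathrm{Probe}}
\newcommand{\Elim}{\mathrm{Elim}}

\title{\LARGE \bf Transfer in Sequential Multi-armed Bandits:\\ Unknown Similarity Costs One Episode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent plays $J$ episodes of a $K$-armed stochastic bandit, each of length $n$, and the mean reward of every arm varies by at most $\epsilon$ across episodes. We determine the worst-case price of not knowing $\epsilon$, up to logarithmic factors. It is an additive regret of $\min\{n,\sqrt{KJn}\}$, which is at most the length of one episode. A single algorithm attains the known-$\epsilon$ gap-dependent bound plus this price, and no algorithm can pay less. The same algorithm attains the known-$\epsilon$ minimax rate for every $\epsilon$, which disproves a conjecture of Wang et al.\ (2021). The method extends to hidden episode boundaries and to tabular reinforcement learning.
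\end{abstract}

\section{INTRODUCTION}

In a Multi-armed Bandit (MAB) problem \cite{LS}, an agent learns the values of $K$ actions from the random rewards that they produce. A recommender system faces one such problem for each new user. If users resemble one another, samples from earlier users should spare later users most of the exploration. Rahul and Katewa \cite{RK1} model this by $J$ episodes of length $n$ in which the mean of each arm varies by at most $\epsilon$. Their algorithm widens a pooled confidence interval by a multiple of $\epsilon$, so it needs $\epsilon$ as an input. They leave two problems open: unknown $\epsilon$, and reinforcement learning.

The first problem is hard because $\epsilon$ bounds a maximum over episodes. A discarded arm may be the best arm in just a few episodes. To notice this, the agent must explore that arm in those episodes, which is the very cost that transfer should remove. We show that the agent can afford to miss many such episodes. Random checks whose total length is $\tilde O(n)$, however large $J$ is, suffice to compete with an agent that knows $\epsilon$.

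\noindent\textbf{Related Work:} For known $\epsilon$ and parallel episodes, Wang et al.\ \cite{W21} prove nearly matching upper and lower bounds, both gap-dependent and minimax. The upper bounds are extended to other schedules in \cite{W22} and to tabular Markov decision processes (MDPs) in \cite{ZW}. Sharp bounds for one source and one target \cite{PMRM} also take a bound on the distance as an input.

For unknown $\epsilon$, the results have been mostly negative. It is proved in \cite{W21} that gap-dependent regret cannot gain from transfer when $J$ is fixed and $n\to\infty$, and \cite{W22} assumes that $\epsilon$ is known for this reason. The $\epsilon$-free algorithm of \cite{W21} gains on similar episodes in the gap-independent sense, but its worst-case bound is $\sqrt K$ times that of no transfer. Its authors conjecture that this loss may be unavoidable. The algorithm of \cite{RK2} estimates the similarity, but its bound does not improve on no transfer. Sessa et al.\ \cite{SLCK} adapt to unknown similarity in a kernel model, with gap-independent bounds.

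Our algorithm borrows phased elimination \cite{AO} and the random replay of earlier phases, which comes from non-stationary bandits \cite{AGO,CLLW}. For sequential episodes, that literature already gives regret $\tilde O(\sqrt{KJn})$ when the best arm never changes and $\tilde O(J\sqrt{Kn})$ in general \cite{SK,AGL}. Azizi et al.\ \cite{Az} explore fully in random episodes to learn a small set of optimal arms. What we add is a replay rate whose total cost is nearly independent of $J$, a partial rollback in place of a restart, and an argument that charges the missed episodes to the known-$\epsilon$ bound.

We obtain the following results.\\
\noindent(i) One algorithm, not given $\epsilon$, attains the known-$\epsilon$ gap-dependent bound (for unique optimal arms) plus $\min\{n,\sqrt{KJn}\}$, up to logarithmic factors.\\
\noindent(ii) It attains the known-$\epsilon$ minimax rate for all $\epsilon$ at once, which disproves the conjecture of \cite{W21}.\\
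\noindent(iii) The additive term in (i) is necessary.\\
\noindent(iv) Variants of the algorithm handle hidden episode boundaries and tabular MDPs, again without $\epsilon$.

\noindent\textbf{Notations:} We write $[m]=\{1,\dots,m\}$ and $1/0=\infty$, and $\mathds{1}\{\cdot\}$ is an indicator. The letter $C$ stands for a universal constant that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

\section{PRELIMINARIES AND PROBLEM STATEMENT}

There are $K\ge2$ arms and $J$ episodes. Episode $j$ occupies $n$ consecutive time steps from a fixed starting time $s_j$, where $s_1\le\dots\le s_J$. At each time step the agent pulls one arm in every running episode and then sees the rewards. Each pull is a \emph{round}, so there are $T=Jn$ rounds. Let $G$ be the largest number of episodes that run at once. The sequential model of \cite{RK1} has $G=1$, and the parallel model of \cite{W21} has $G=J$.

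Rewards are independent and lie in $[0,1]$. Arm $k$ has mean $\mu_k^j$ in episode $j$, and the vectors $\mu^1,\dots,\mu^J$ are fixed in advance. Let $k_*^j$ be an optimal arm of episode $j$, and put
\[
\Delta_k^j=\mu_{k_*^j}^j-\mu_k^j,\quad \Delta_k=\max_j\Delta_k^j,\quad \Delta_{\max}=\max_k\Delta_k .
\]
If arm $k$ is pulled $N_k^j$ times in episode $j$, the pseudo-regret is $R_J=\sum_{j,k}\Delta_k^j\,\E[N_k^j]$.

\begin{assumption}\label{as}
For some $\epsilon\ge0$ that the agent does not know, $\|\mu^i-\mu^j\|_\infty\le\epsilon$ for all $i,j\in[J]$.
\end{assumption}

This is no restriction, since $\epsilon=1$ is always valid. Our bounds hold for every valid $\epsilon$. As in \cite{W21}, we split the arms at gap $5\epsilon$:
\[
\cC=\{k:\Delta_k\le5\epsilon\},\quad M=|\cC|,\quad \Gamma=\sum_{k\notin\cC}\frac1{\Delta_k}.
\]
Gaps vary by at most $2\epsilon$ across episodes, so $\cC$ contains every $k_*^j$. Our benchmark is
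\begin{align}
\cB&=\min\big\{\Gamma,\sqrt{(K-M)T}\big\}+\sum_{j=1}^J\rho_j,\label{eq:B}\\
\rho_j&=\min\bigg\{n\epsilon,\ \sqrt{(M-1)n},\ \sum_{k\in\cC\setminus\{k_*^j\}}\frac1{\Delta_k^j}\bigg\}.\label{eq:rho}
\end{align}
It pays for the arms outside $\cC$ once, and for the arms in $\cC$ in every episode. It is at most the known-$\epsilon$ minimax bound of \cite{W21}. When optimal arms are unique, it is also at most their known-$\epsilon$ gap-dependent bound. We ask how much must be added to $\cB$ when $\epsilon$ is unknown.

\section{AUDITED TRANSFER ELIMINATION (ATE)}

We first recall elimination within one episode, and then explain how the episodes share it. Throughout,
\[
\iota=\lceil3\ln(KT)\rceil,\qquad L=6\iota,\qquad \eta_\ell=(3/4)^\ell ,
\]
and the integer $\ell\ge1$ is called a \emph{level}.

\subsection{Phased Elimination \cite{AO}}

For a set of arms $V$, the procedure $\Probe(V,\ell)$ makes
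\[
b(V,\ell)=\big\lceil3\cdot10^4\,\iota\,|V|\,\eta_\ell^{-2}\big\rceil
\]
pulls $I_\tau$, each drawn uniformly from $V$. From the rewards $r_\tau$ it computes
\[
\hat\mu_k=\frac{|V|}{b(V,\ell)}\sum_\tau r_\tau\mathds{1}\{I_\tau=k\},\qquad k\in V.
\]
For a vector $v$, write $g_V(v,k)=\max_{k'\in V}v_{k'}-v_k$. The \emph{survivors} of the probe are the arms with $g_V(\hat\mu,k)\le\eta_\ell$.

The procedure $\Elim(V,\ell)$ runs $\Probe(V,\ell)$, replaces $V$ by the survivors, increases $\ell$ by one, and repeats. Once $V$ is a single arm, it pulls that arm. A completed probe has $\eta_\ell^{-2}\le T$, so no level above $\iota$ is ever reached. We allow the pulls of a probe to be spread over several episodes.

\begin{lemma}\label{lem:probe}
With probability at least $1-2KTe^{-\iota}$, every completed probe satisfies $|\hat\mu_k-\bar\mu_k|\le\eta_\ell/100$ for all $k\in V$. Here $\bar\mu$ is the average, over the pulls of the probe, of the mean vector of the episode in which the pull is made.
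\end{lemma}
\begin{proof}
After centering, the terms $|V|r_\tau\mathds{1}\{I_\tau=k\}$ are martingale differences whose absolute values and conditional variances are at most $|V|$. By Freedman's inequality \cite{Fr}, the average of $b$ such terms exceeds $x\le1$ in absolute value with probability at most $2\exp(-bx^2/(3|V|))$. For $x=\eta_\ell/100$ this is at most $2e^{-\iota}$. Take a union bound over the arms and over the at most $T$ probes that make a pull.
\end{proof}

\subsection{ATE Algorithm}

The episodes begin by running one \emph{shared} elimination. It produces sets $[K]=U_1\supseteq U_2\supseteq\cdots$, and we write $b_\ell=b(U_\ell,\ell)$. The algorithm keeps a depth $d$ and normally plays within $U_d$. The levels $\ell<d$ are \emph{active}, meaning that their eliminations are currently trusted. Two rules keep these levels under review.

(i) \emph{Audit.} A running episode is \emph{enrolled} at an active level $\ell$ at the first opportunity, provided that it has at least $Lb_\ell$ rounds left. Simultaneous enrollments are ordered by episode index. The $i$-th episode enrolled at level $\ell$ is selected, independently, with probability
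\begin{equation}\label{eq:p}
p_{\ell,i}=\min\Big\{1,\frac{n}{i\,b_\ell}\Big\}.
\end{equation}
A selected episode runs its own $\Probe(U_\ell,\ell)$, called an audit, at the time steps $t\equiv\ell\pmod L$. Audits of different levels therefore never collide, and each needs at most $Lb_\ell$ time steps.

(ii) \emph{Alarm.} A completed audit with estimate $\tilde\mu$ raises an alarm if either of the following holds:
\begin{align*}
g_{U_\ell}(\tilde\mu,k)&\le0.02\,\eta_\ell &&\text{for some }k\in U_\ell\setminus U_{\ell+1},\\
g_{U_\ell}(\tilde\mu,k)&>2.5\,\eta_\ell &&\text{for some }k\in U_{\ell+1}.
\end{align*}
The depth then falls to $\ell$ and the shared elimination stops for good. From then on each episode runs a \emph{private} $\Elim(U_d,d)$. The levels below $d$ remain active and are still audited.

Algorithm~\ref{alg} collects these steps. The depth never rises after the first alarm, so each level is active during at most one interval of time.

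\begin{algorithm}[t]
\caption{ATE}\label{alg}
\begin{algorithmic}
\Require $K$, $n$, and $J$ (used only in $\iota$)
\State $d\gets1$, $U_1\gets[K]$
\For{each time step $t$}
 \State enroll episodes and select audits using \eqref{eq:p}
 \For{each running episode $j$}
  \If{$j$ has an unfinished audit of an active level $\ell\equiv t\pmod L$}
   \State make the next pull of that audit
  \ElsIf{no alarm has occurred and $|U_d|\ge2$}
   \State pull for the shared $\Probe(U_d,d)$
  \Else
   \State pull for the private $\Elim(U_d,d)$ of $j$
  \EndIf
 \EndFor
 \If{some audits have just raised alarms}
  \State $d\gets$ the lowest of their levels
  \State restart all private eliminations
 \ElsIf{the shared probe has just reached $b_d$ pulls}
  \State $U_{d+1}\gets$ survivors of its first $b_d$ pulls
  \State $d\gets d+1$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The rate \eqref{eq:p} is chosen for the following reason. The audits of a level use at most $n(1+\ln J)$ rounds in expectation. Among $N$ enrolled episodes, about $Nb_\ell/n$ bad ones can escape, at a cost of about $n\eta_\ell$ each. The total $Nb_\ell\eta_\ell$ is what the $N$ episodes would have paid to run level $\ell$ privately. Bad episodes exist only when $\epsilon$ is at least of order $\eta_\ell$, and then the benchmark pays for level $\ell$ in each episode too.

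To make this precise, say that episode $j$ \emph{conforms} to level $\ell$ if
\begin{align*}
g_{U_\ell}(\mu^j,k)&>0&&\text{for all }k\in U_\ell\setminus U_{\ell+1},\\
g_{U_\ell}(\mu^j,k)&\le3\eta_\ell&&\text{for all }k\in U_{\ell+1}.
\end{align*}
Call a level \emph{coarse} if $\eta_\ell\ge2.2\,\epsilon$, and \emph{fine} otherwise. The next two lemmas hold on the event of Lemma~\ref{lem:probe}, whenever the sets involved have been computed.

\begin{lemma}\label{lem:conf}
(i) An audit of level $\ell$ that is completed within a nonconforming episode raises an alarm.
(ii) If episode $j$ conforms to all levels below $\ell$, then $U_\ell$ contains its optimal arms, and $\Delta_k^j\le4\eta_\ell$ for all $k\in U_\ell$.
\end{lemma}
\begin{proof}
The audit estimates each $g_{U_\ell}(\mu^j,k)$ to within $0.02\eta_\ell$, which gives (i). Part (ii) is trivial for $\ell=1$. If it holds for $\ell$, then $g_{U_\ell}(\mu^j,k)=\Delta_k^j$. Conformity to level $\ell$ then keeps the optimal arms in $U_{\ell+1}$ and bounds the gaps there by $3\eta_\ell=4\eta_{\ell+1}$.
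\end{proof}

\begin{lemma}\label{lem:coarse}
(i) Every episode conforms to every coarse level, and coarse levels raise no alarms.
(ii) $U_\ell\subseteq\cC$ for every fine $\ell$.
(iii) If $\Delta_k^i\le2\Delta_k^j$ for all $i,j,k$, then (i) holds for all levels.
\end{lemma}
\begin{proof}
(i) Let $v$ be any convex combination of $\mu^1,\dots,\mu^J$. The shared estimate $\hat\mu$ of level $\ell$ is within $\epsilon+\eta_\ell/100$ of $v$ on $U_\ell$. Hence
\begin{equation}\label{eq:dev}
|g_{U_\ell}(\hat\mu,k)-g_{U_\ell}(v,k)|\le2\epsilon+0.02\eta_\ell .
\end{equation}
At a coarse level the right side is below $0.93\eta_\ell$. So $g_{U_\ell}(v,k)$ exceeds $0.07\eta_\ell$ for eliminated arms and is at most $1.93\eta_\ell$ for survivors. This gives conformity, and an audit error of $0.02\eta_\ell$ cannot cause an alarm.

(ii) If level $1$ is fine, then $5\epsilon>1$ and $\cC=[K]$. Otherwise let $\ell$ be the last coarse level, so that $\eta_\ell<\frac43\cdot2.2\,\epsilon$. By (i), Lemma~\ref{lem:conf} and \eqref{eq:dev}, every $k\in U_{\ell+1}$ has $\Delta_k^j\le1.02\eta_\ell+2\epsilon<5\epsilon$ for all $j$.

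(iii) All episodes now have the same optimal arms. Assume inductively that these lie in $U_\ell$. Then $g_{U_\ell}(v,k)$ is an average of the gaps $\Delta_k^j$, so it changes by a factor of at most $2$ as $v$ varies. By Lemma~\ref{lem:probe}, it exceeds $0.49\eta_\ell$ for eliminated arms and is at most $2.04\eta_\ell$ for survivors. We conclude as in (i).
\end{proof}

\section{REGRET ANALYSIS}

We now bound the regret of ATE and show that its excess over the benchmark is unavoidable.

\begin{theorem}\label{th:up}
(a) For every sequence of episodes, ATE satisfies
\begin{align}
R_J&\le C\iota^2(\cB+\cP)+CG,\label{eq:main}\\
\text{where}\quad\cP&=\min\big\{n\Delta_{\max},\ J\Gamma,\ \sqrt{(K-M)T}\big\}.\nonumber
\end{align}
(b) If $\Delta_k^i\le2\Delta_k^j$ for all $i,j,k$, then \eqref{eq:main} also holds with $\cC$ taken to be the set of optimal arms and with all $\rho_j=0$.
\end{theorem}
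\begin{proof}
See Appendix I.
\end{proof}

The theorem has four consequences. First, $\cP\le\min\{n,\sqrt{KT}\}$. Up to logarithms, not knowing $\epsilon$ costs at most one episode.

Second, $\cB+\cP$ is at most $2\sum_j\sum_{k\ne k_*^j}1/\Delta_k^j$ and at most $3J\sqrt{Kn}$. These are the usual no-transfer bounds, the former for unique optimal arms. In this sense ATE has no negative transfer beyond logarithmic factors.

Third,
\[
R_J=\tilde O\big(\sqrt{(K-M)Jn}+J\sqrt{(M-1)n}+G\big).
\]
For $G=J$, the first two terms are the minimax rate established in \cite{W21} for known $\epsilon$, with the same threshold $5\epsilon$. So the loss of $\sqrt K$ conjectured there does not occur.

Fourth, the theorem of \cite{RK1} assumes that $\epsilon$ is known and that every positive gap exceeds $2\epsilon$. Its bound grows linearly in $J$. Since gaps vary by at most $2\epsilon$, that gap assumption implies the hypothesis of (b). In the same sequential setting, and without $\epsilon$, we therefore obtain $R_J\le C\iota^2(\Gamma+n\Delta_{\max})$, with $\Gamma$ summed over all suboptimal arms. This grows only as $\log^2J$.

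For the lower bound, fix $\Delta\in(0,1/4]$. Let $\nu$ be the instance in which every episode has Bernoulli rewards with means $(\frac12,\frac12-\Delta,\dots,\frac12-\Delta)$, and put $\Gamma_\nu=(K-1)/\Delta$. Let $\mathcal F$ consist of the instances obtained from $\nu$ by raising one arm $k\ge2$ to $\frac12+\Delta$ in some set of episodes. Without transfer, the regret on $\mathcal F$ is $\tilde O(J\Gamma_\nu)$.

\begin{theorem}\label{th:low}
Fix $K,J,n$, the starting times, and $\Lambda\ge1$.

(a) Let $n\Delta\ge8\Lambda\Gamma_\nu$. Any algorithm with $R_J\le\Lambda J\Gamma_\nu$ on all of $\mathcal F$ has, on $\nu$,
\[
R_J\ge\tfrac1{512}\min\{J\Gamma_\nu,\ n\Delta/\Lambda\}.
\]

(b) Let $\min\{J,n/K\}\ge2^{15}\Lambda^2$. Suppose that, for some number $P$, one algorithm has $R_J\le\Lambda(\cB+P)$ on all Bernoulli instances, with $\cB$ computed from the smallest valid $\epsilon$. Then
\[
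P\ge2^{-13}\Lambda^{-2}\min\big\{n,\sqrt{(K-1)Jn}\big\}.
\]
\end{theorem}
\begin{proof}
See Appendix II.
\end{proof}

Take $G=1$ and $\Lambda$ polylogarithmic. By part (b), the worst-case price of unknown $\epsilon$ is $\tilde\Theta(\min\{n,\sqrt{KJn}\})$. By part (a) and Theorem~\ref{th:up}, the best regret on $\nu$ that is compatible with no negative transfer is $\tilde\Theta(\min\{JK/\Delta,n\Delta\})$. Transfer is thus useless until $J$ reaches about $n\Delta^2/K$, and later episodes are almost free. The impossibility result of \cite{W21} concerns the first of these two regimes.

\section{EXTENSIONS}

Both extensions are for sequential episodes, that is, $G=1$.

\subsection{Hidden Episode Boundaries}

Suppose that the episodes have arbitrary lengths $n_j$ with sum $T$, and that the agent knows only $K$ and $T$. We use AdSwitch \cite{AGO}. On $m$ arms, over $T$ rounds that form at most $J$ stationary segments, it has expected regret $\tilde O(\sqrt{mJT})$ against the best arm of each round. It needs neither $J$ nor the boundaries.

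We change ATE in two ways. Once level $\ell$ is active, time is cut into blocks of $Lb_\ell$ steps, and each block is audited independently with probability $\sqrt{b_\ell/T}$. When $|U_d|\ge2$, private elimination is replaced by AdSwitch on $U_d$, restarted whenever $d$ changes.

\begin{theorem}\label{th:hid}
This variant satisfies
\[
R_J=\tilde O\Big(\sqrt{KT}+\min\big\{\epsilon T,\sqrt{(M-1)JT}\big\}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix III.
\end{proof}

Compared with the switching-bandit rate $\sqrt{KJT}$, the number of changes now multiplies only the number of arms that compete for first place.

\subsection{Reinforcement Learning}

Let each episode be an MDP with $S$ states, $A\ge2$ actions, horizon $H$, rewards in $[0,1]$, and a common known initial distribution. A round is one trajectory. The arms are the deterministic Markov policies, and $\mu_k^j$ is the expected return of policy $k$ divided by $H$. We use the similarity condition of \cite{ZW}, but with $\epsilon_0$ unknown. For every step--state--action triple $x$ and all $i,j$, the mean rewards and transition laws satisfy
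\[
|r^i(x)-r^j(x)|\le\epsilon_0,\quad \|P^i(\cdot|x)-P^j(\cdot|x)\|_1\le\epsilon_0/H .
\]

Define $\cC$ with $\epsilon=5\epsilon_0$, and take $\iota=\lceil3\ln(SAHT)\rceil$. For a set of policies $V$, let $X(V)$ be the set of triples $(h,s,a)$ such that some policy in $V$ prescribes $a$ at $(h,s)$. Put $D(V)=SH|X(V)|$, which is at most $D=S^2AH^2$. Let $D_\cC=D(\cC)$ if $|\cC|\ge2$, and $D_\cC=0$ otherwise. Finally, let $\delta=\inf_{k\notin\cC}\Delta_k$ and $\delta_j=\min_{k\ne k_*^j}\Delta_k^j$.

\begin{theorem}\label{th:rl}
With the probe of Lemma~\ref{lem:mdp}, ATE satisfies
\begin{align*}
R_J\le C+C\iota^2\Big[&\min\Big\{\frac D\delta,\sqrt{DT}\Big\}+\min\Big\{n,\frac{JD}\delta,\sqrt{DT}\Big\}\\
&+\sum_{j=1}^J\min\Big\{n\epsilon,\sqrt{D_\cC n},\frac{D_\cC}{\delta_j}\Big\}\Big].
\end{align*}
\end{theorem}
\begin{proof}
See Appendix IV.
\end{proof}

When $|\cC|=1$, the regret is $\tilde O(D/\delta+n)$. The known-$\epsilon_0$ bounds of \cite{ZW}, proved for parallel episodes, always contain a term linear in $J$. On the other hand, their leading terms depend more mildly on $S$ and $H$, and their algorithm is efficient, whereas ours enumerates policies.

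\section{CONCLUSION}

An agent that does not know how similar its episodes are can match the known-similarity bounds by spending about one episode on random audits. This cost is necessary, and it leaves the minimax rate unchanged. We have not optimized constants or logarithms. The price $\cP$ is tight in the worst case and for equal gaps, but we do not claim that it is tight for every gap profile. A polynomial-time version of Theorem~\ref{th:rl} also remains open.

\section*{APPENDIX I: Proof of Theorem \ref{th:up}}

Call a set $V$ \emph{$(j,\ell)$-tight} if $V\subseteq\cC$, $|V|\ge2$, and $\Delta_k^j\le4\eta_\ell$ for all $k\in V$. The benchmark pays for probes on such sets.

\begin{lemma}\label{lem:chain}
Let $w\ge1$, and let $V_\ell$ be $(j,\ell)$-tight for each $\ell$ in some set of levels. Then
\[
\sum_\ell\eta_\ell\min\{n,\,w\,b(V_\ell,\ell)\}
\]
is at most $Cw\iota$ times each of the last two entries in \eqref{eq:rho}. If all these levels are fine, it is at most $Cw\iota\rho_j$.
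\end{lemma}
\begin{proof}
Since $|V_\ell|\ge2$, we have $\eta_\ell b(V_\ell,\ell)\le C\iota|V_\ell\setminus\{k_*^j\}|/\eta_\ell$. An arm $k$ occurs only at levels with $\eta_\ell\ge\Delta_k^j/4$, and over these levels $\sum1/\eta_\ell\le16/\Delta_k^j$. This gives the third entry. Each summand is also at most $\min\{n\eta_\ell,Cw\iota(M-1)/\eta_\ell\}$. Summing two geometric series gives $C\sqrt{w\iota(M-1)n}$. Finally, $\sum\eta_\ell\le8.8\,\epsilon$ over the fine levels.
\end{proof}

\emph{The good event.} When level $\ell$ becomes active, list in order the episodes that will be enrolled if it stays active. The list, and which of its members conform, are determined at that moment. We may toss all their selection coins then. Let $i_\ell$ be the position of the first member that is both nonconforming and selected, with $i_\ell=\infty$ if there is none. With probability at least $1-e^{-\iota}$,
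\begin{equation}\label{eq:coin}
\sum_{i<i_\ell,\ i\text{ nonconforming}}p_{\ell,i}\le\iota .
\end{equation}
Indeed, take the shortest initial run of nonconforming members whose probabilities sum to more than $\iota$. If \eqref{eq:coin} fails, none of them is selected, and this has probability at most $e^{-\iota}$.

The event of Lemma~\ref{lem:probe} and the events \eqref{eq:coin} all hold except with probability $(2KT+\iota)e^{-\iota}\le C/T$. The exception contributes at most $C$ to the regret, so we assume these events from now on.

\emph{Four types of rounds.} Let $\bar d$ be the largest depth reached. Let $\lambda_j$ be the lowest level below $\bar d$ to which episode $j$ does not conform, with $\lambda_j=\bar d$ if there is none. Each round of episode $j$ has one of these types:
\begin{itemize}
\item[A.] It belongs to a shared probe or audit of a coarse level.
\item[B.] It belongs to a shared probe or audit of a fine level $\ell\le\lambda_j$.
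\item[C.] It is private, and the current depth is at most $\lambda_j$.
\item[D.] It is none of the above. Then level $\lambda_j$ is active and the arm lies in $U_{\lambda_j}$.
\end{itemize}
By Lemmas~\ref{lem:conf} and \ref{lem:coarse}, a round of type A or B at level $\ell$ costs at most $4\eta_\ell$, and a round of type D costs at most $4\eta_{\lambda_j}$. A shared probe may receive up to $G-1$ surplus pulls in its last time step. Those of type A or B cost at most $12G$ in total, and we ignore them below.

\emph{Type A.} Every round draws its arm uniformly from a set $V$ determined by the past. Give each arm of $V$ the weight $1/|V|$ in that round. The regret is the expected weighted sum of the gaps, and it is this sum that we bound on the good event.

An arm $k$ in a coarse set $U_\ell$ has $\Delta_k\le4\eta_\ell$. One probe at each coarse level therefore gives it a total weight of at most $C\iota/\Delta_k^2$. Now if $m$ weights $w_k\le a/x_k^2$ sum to at most $N$, then
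\begin{equation}\label{eq:cs}
\sum_kw_kx_k\le\min\Big\{N\max_kx_k,\ \sum_k\frac a{x_k},\ \sqrt{amN}\Big\}.
\end{equation}
The last entry follows from $w_kx_k\le\sqrt{aw_k}$ and the Cauchy--Schwarz inequality. We apply \eqref{eq:cs} three times.

For the arms of $\cC\setminus\{k_*^j\}$ in episode $j$, take $x_k=\Delta_k^j\le5\epsilon$, $a=C\iota$ and $N=n$. Their cost is at most $C\iota\rho_j$.

For the arms outside $\cC$ in shared probes, take $x_k=\Delta_k$, $a=C\iota$ and $N=T$. Their cost is at most $C\iota\min\{\Gamma,\sqrt{(K-M)T}\}$.

For the arms outside $\cC$ in audits, take $x_k=\Delta_k$ and $a=C\iota J$, and let $N$ be the total number of audit rounds. By \eqref{eq:p}, $\E[N]\le\iota\,n(1+\ln J)\le\iota^2n$. By Jensen's inequality, their expected cost is at most $C\iota^2\cP$.

\emph{Type B.} At each level, episode $j$ spends at most $2\min\{n,b_\ell\}$ such rounds. The set $U_\ell$ is $(j,\ell)$-tight by Lemmas~\ref{lem:conf} and \ref{lem:coarse}. Lemma~\ref{lem:chain} bounds the cost by $C\iota\rho_j$.

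\emph{Type C.} Here $U_d$ contains the optimal arms of episode $j$, so there is no cost if $|U_d|=1$. Otherwise an alarm has occurred at level $d$. Hence $d$ is fine and $U_d$ is $(j,d)$-tight. By Lemma~\ref{lem:probe}, a private probe of level $\ell$ keeps the optimal arms, and its survivors have gaps at most $1.02\eta_\ell\le4\eta_{\ell+1}$. So every private set is tight until a single optimal arm remains. By Lemma~\ref{lem:chain}, one private run costs at most $C\iota\rho_j$. An episode has at most $\iota$ runs, for a total of $C\iota^2\rho_j$.

\emph{Type D.} For $\ell<\bar d$, let $W_\ell$ be the number of rounds that the episodes with $\lambda_j=\ell$ play while level $\ell$ is active. Type D costs at most $4\sum_\ell\eta_\ell W_\ell$, and $W_\ell=0$ for coarse $\ell$. For fine $\ell<\bar d$, define
\[
Z_\ell=\sum_{j:\lambda_j\ge\ell}\min\{n,Lb_\ell\}.
\]
The set $U_\ell$ is $(j,\ell)$-tight for each $j$ in this sum. Lemma~\ref{lem:chain} with $w=L$ thus gives
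\begin{equation}\label{eq:Z}
\sum_\ell\eta_\ell Z_\ell\le C\iota^2\sum_j\rho_j .
\end{equation}

Fix a fine $\ell<\bar d$. Call episode $j$ \emph{missed} if $\lambda_j=\ell$ and it plays more than $Lb_\ell$ rounds while $\ell$ is active. If $m$ episodes are missed, then
\begin{equation}\label{eq:W}
W_\ell\le Z_\ell+nm .
\end{equation}
Suppose that $m\ge1$. The missed episodes are on the list of level $\ell$. Let $N$ be the largest of their positions.

We claim that $N<i_\ell$. Within $Lb_\ell$ steps of its enrollment, the audit at position $i_\ell$ either raises an alarm, by Lemma~\ref{lem:conf}, or is cancelled by another alarm. In both cases level $\ell$ stops being active. Members at positions $i\ge i_\ell$ are enrolled no earlier, so they cannot be missed. This proves the claim.

Consequently no missed episode was selected. Each has $p_{\ell,i}<1$, and hence $p_{\ell,i}=n/(ib_\ell)\ge n/(Nb_\ell)$. By \eqref{eq:coin},
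\begin{equation}\label{eq:m}
nm\le\iota Nb_\ell=\tfrac16NLb_\ell .
\end{equation}

Since the member at position $N$ is missed, each of the first $N$ members plays at least $Lb_\ell$ rounds while $\ell$ is active. If such a member has $\lambda_j\ge\ell$, it contributes $Lb_\ell$ to $Z_\ell$. If it has $\lambda_j=\ell'<\ell$, it contributes at least $Lb_\ell$ to $W_{\ell'}$, because $\ell'$ is active whenever $\ell$ is. Therefore
\[
NLb_\ell\le Z_\ell+\sum_{\ell'<\ell}W_{\ell'} .
\]
With \eqref{eq:W} and \eqref{eq:m}, this gives
\[
W_\ell\le\frac76Z_\ell+\frac16\sum_{\ell'<\ell}W_{\ell'},
\]
which also holds if $m=0$. Multiply by $\eta_\ell$, sum over the fine $\ell<\bar d$, and use $\sum_{\ell>\ell'}\eta_\ell\le3\eta_{\ell'}$. We get
\[
\sum_\ell\eta_\ell W_\ell\le\frac76\sum_\ell\eta_\ell Z_\ell+\frac12\sum_\ell\eta_\ell W_\ell .
\]
By \eqref{eq:Z}, type D costs at most $C\iota^2\sum_j\rho_j$. Adding the four types proves (a).

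For (b), Lemma~\ref{lem:coarse}(iii) lets us treat every level as coarse. There are then no alarms and no rounds of type B or D, and rounds of type C pull an optimal arm. Optimal arms cost nothing, and the last two applications of \eqref{eq:cs} bound the cost of the others. \qed

\section*{APPENDIX II: Proof of Theorem \ref{th:low}}

(a) Put $B=\Lambda J\Gamma_\nu$ and $s=\lceil8B/(n\Delta)\rceil$. The hypothesis gives $s\le J$ and $n\Delta^2\ge8$. Fix $k\ge2$, and let $x$ be the expected total number of pulls of $k$ under $\nu$. Choose the $s$ episodes in which the expected number of pulls of $k$ is smallest. Together they account for at most $sx/J$ pulls. Let $\nu'\in\mathcal F$ raise arm $k$ in these episodes. Let $E$ be the event that $k$ is pulled at least $sn/2$ times in them.

Under $\nu'$, every other arm has gap at least $\Delta$ in these episodes. Hence
\[
B\ge\Pr\nolimits_{\nu'}(E^c)\,sn\Delta/2\ge4B\Pr\nolimits_{\nu'}(E^c),
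\]
so $\Pr_{\nu'}(E)\ge3/4$.

If $\Pr_\nu(E)\ge1/4$, then $sx/J\ge sn/8$, and so $x\ge Jn/8\ge J/\Delta^2$. Otherwise, Pinsker's inequality shows that the Kullback--Leibler divergence between the two laws of the history is at least $1/2$. By the chain rule \cite[Lemma 15.1]{LS}, this divergence is at most
\[
\frac{sx}J\cdot2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le\frac{16\Delta^2sx}J .
\]
In both cases $x\ge J/(32s\Delta^2)$. Summing over $k$ gives $R_J\ge J\Gamma_\nu/(32s)$ on $\nu$. The claim follows from $s\le2\max\{1,8B/(n\Delta)\}$.

(b) Let $Q=\min\{n,\sqrt{(K-1)Jn}\}$. We may assume that $P\le Q$. Take $\Delta=Q/(4n)$. Then $\Gamma_\nu=4\max\{K-1,Q/J\}$. It follows that $J\Gamma_\nu\ge4Q$ and, by the hypothesis, that $\Gamma_\nu\le2^{-13}Q/\Lambda^2$.

On $\mathcal F$ we have $\cB\le\sum_j\sum_{k\ne k_*^j}1/\Delta_k^j\le J\Gamma_\nu$, so the regret there is at most $2\Lambda J\Gamma_\nu$. Also $n\Delta=Q/4\ge16\Lambda\Gamma_\nu$. Hence (a) applies with $2\Lambda$ in place of $\Lambda$. Since $\cB\le\Gamma_\nu$ on $\nu$, we obtain $\Lambda(\Gamma_\nu+P)\ge2^{-12}Q/\Lambda$. Therefore $P\ge2^{-13}Q/\Lambda^2$. \qed

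\section*{APPENDIX III: Proof of Theorem \ref{th:hid}}

Lemmas~\ref{lem:probe}--\ref{lem:coarse} remain valid. In particular, the proof of Lemma~\ref{lem:coarse} covers audits that cross a boundary, because $v$ there is any convex combination. We use the four types of Appendix I, and put $\rho=\min\{\epsilon T,\sqrt{(M-1)JT}\}$. Note that $\eta_\ell\sqrt{Tb_\ell}=\tilde O(\sqrt{KT})$ at every level.

\emph{Types A and B.} The shared probe of level $\ell$ uses at most $\min\{T,b_\ell\}\le\sqrt{Tb_\ell}$ rounds. An active level has $b_\ell\le T$ and at most $2T/b_\ell$ blocks, so its audits use at most $2\sqrt{Tb_\ell}$ rounds in expectation. Each such round costs at most $4\eta_\ell$, for a total of $\tilde O(\sqrt{KT})$.

\emph{Type C.} Either there is no cost, or $U_d\subseteq\cC$ and $2\le|U_d|\le2(M-1)$. The cost is thus at most $5\epsilon T$. It is also at most the regret of AdSwitch relative to the best arms of $U_d$. Condition on the history at the start of a run and on the coins of all active levels. Until the next alarm, the rounds given to AdSwitch follow a fixed sequence with at most $J$ stationary segments. Stopping early cannot increase pseudo-regret. So each of the at most $\iota$ runs costs $\tilde O(\sqrt{(M-1)JT})$, and type C costs $\tilde O(\rho)$.

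\emph{Type D.} Define $W_\ell$ and $Z_\ell$ as before, with $n_j$ in place of $n$. Lemma~\ref{lem:chain} and the Cauchy--Schwarz inequality give $\sum_\ell\eta_\ell Z_\ell=\tilde O(\rho)$. The rounds that an episode plays while $\ell$ is active form an interval. All but at most $2Lb_\ell$ of them lie in full blocks inside that interval. By Lemma~\ref{lem:conf}, level $\ell$ does not outlast the first audited block that lies inside a nonconforming episode. As in \eqref{eq:coin}, with probability at least $1-e^{-\iota}$ it therefore lasts through at most $\iota\sqrt{T/b_\ell}+1$ blocks inside such episodes. Hence $W_\ell\le2Z_\ell+2\iota L\sqrt{Tb_\ell}$, and type D costs $\tilde O(\rho+\sqrt{KT})$. \qed

\section*{APPENDIX IV: Proof of Theorem \ref{th:rl}}

We need a probe that plays only policies in $V$ and tolerates changes of episode. The following one adapts reward-free exploration \cite{Ka}.

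\begin{lemma}\label{lem:mdp}
There is a probe that plays $b(V,\ell)=\lceil2400^2\iota D(V)\eta_\ell^{-2}\rceil$ policies from $V$ and has the following property. With probability at least $1-C/T$, every completed probe satisfies
\[
|\hat\mu_k-\mu_k^j|\le\eta_\ell/100+5\epsilon_0\quad\text{for all }k\in V,\ j\in[J].
\]
If the probe lies within episode $j$, the term $5\epsilon_0$ can be dropped for that $j$.
\end{lemma}
\begin{proof}
Before round $\tau$ of the probe, let $N_\tau(x)$ count its visits to the triple $x$. Form the empirical MDP from these visits, choosing it arbitrarily at unvisited triples. Put $\beta_\tau(x)=\min\{1,\sqrt{S\iota/N_\tau(x)}\}$. Let $u_\tau(k)$ be the expectation of $\min\{1,\sum_h\beta_\tau(x_h)\}$ when policy $k$ is run in the empirical MDP. The probe plays $k_\tau\in\arg\max_{k\in V}u_\tau(k)$. At the end it returns the normalized values in the empirical MDP of a round that minimizes $u_\tau(k_\tau)$.

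Apply the Azuma--Hoeffding inequality, with a union bound over probes, triples, visit counts and subsets of states. Except with probability $C/T$, the following holds for all $\tau,x,j$. The empirical transition law at $x$ is within $\beta_\tau(x)+\epsilon_0/H$ of $P^j(\cdot|x)$ in total variation, and the empirical reward is within $\beta_\tau(x)+\epsilon_0$ of $r^j(x)$.

Couple the trajectories of policy $k$ in the empirical MDP and in MDP $j$, maximally at each step. Let $q$ be the probability that they separate. Summing over the steps gives
\begin{equation}\label{eq:q}
q\le\E_j^k\Big[\sum_h\beta_\tau(x_h)\Big]+\epsilon_0 .
\end{equation}
We also have $q\le2u_\tau(k)+\epsilon_0$. Indeed, the running sum of $\beta_\tau$ along the empirical trajectory exceeds $1$ with probability at most $u_\tau(k)$. Separation at a step where that sum is at most $1$ has probability at most $u_\tau(k)+\epsilon_0$. Adding the reward errors, the normalized value of $k$ is estimated to within $3u_\tau(k)+2\epsilon_0$.

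Let $j_\tau$ be the episode of round $\tau$. By \eqref{eq:q},
\[
u_\tau(k_\tau)\le2\,\E_{j_\tau}^{k_\tau}\Big[\sum_h\beta_\tau(x_h)\Big]+\epsilon_0 .
\]
Write $b=b(V,\ell)$. A triple that is visited $N$ times contributes at most $3\sqrt{S\iota N}$ to the realized sum of the $\beta_\tau$. There are $bH$ visits, all in $X(V)$, so that sum is at most $3\sqrt{D(V)\iota b}$. By the Azuma--Hoeffding inequality, the sum of the conditional expectations exceeds it by at most $H\sqrt{\iota b}\le\sqrt{D(V)\iota b}$, except with probability $e^{-2\iota}$ per probe. Hence
\[
\min_\tau u_\tau(k_\tau)\le8\sqrt{D(V)\iota/b}+\epsilon_0 .
\]
The final error is at most $24\sqrt{D(V)\iota/b}+5\epsilon_0$, as claimed. Within a single episode, the same argument applies with $\epsilon_0=0$.
\end{proof}

The same coupling shows that $\|\mu^i-\mu^j\|_\infty\le2\epsilon_0\le\epsilon$. Lemma~\ref{lem:conf} and Lemma~\ref{lem:coarse}(i)--(ii) use only the two error bounds of Lemma~\ref{lem:mdp}, so they remain valid.

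A $(j,\ell)$-tight set $V$ has $\eta_\ell\ge\delta_j/4$ and $\eta_\ell b(V,\ell)\le C\iota D_\cC/\eta_\ell$. The geometric sums in Lemma~\ref{lem:chain} therefore prove that lemma with
\[
\rho_j=\min\{n\epsilon,\sqrt{D_\cC n},D_\cC/\delta_j\}.
\]
The treatment of types B, C and D in Appendix I now applies unchanged, and gives a cost of at most $C\iota^2\sum_j\rho_j$.

It remains to bound type A. At coarse levels with $U_\ell\subseteq\cC$, the sets are tight for every episode. Their cost in episode $j$ is at most $5n\epsilon$, and also at most $8\sum_\ell\eta_\ell\min\{n,b_\ell\}$. By Lemma~\ref{lem:chain}, it is at most $C\iota\rho_j$.

Every other coarse level that is played has $\eta_\ell\ge\delta/4$ and $b_\ell\le C\iota D/\eta_\ell^2$. Its shared probe costs at most
\[
4\eta_\ell\min\{T,b_\ell\}\le C\iota\min\{D/\delta,\sqrt{DT}\}.
\]
By \eqref{eq:p}, the expected cost of its audits is at most
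\[
4\eta_\ell\min\{\iota n,Jb_\ell\}\le C\iota\min\{n,JD/\delta,\sqrt{DT}\}.
\]
Summing over at most $\iota$ levels completes the proof. \qed

\end{document}
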